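\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Lifetimes, tastes and the memory of markets: how much social influence does path dependence need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion consumer theory weights logit choice probabilities by market shares raised to a power $a$, and lets each product be replaced at its own rate. It has been argued that any $a>0$ makes such a market path dependent. We examine this claim for a fixed list of products whose utilities may vary in time. With one type of consumer, the market forgets its initial state exponentially fast, for all lifetimes and utility paths, if $a\le 1/2$. The value $1/2$ cannot be raised. With two types, the threshold falls to zero. For every $0<a<1$, two types with an arbitrarily small fixed difference in taste can be driven, by a common periodic path of utilities, so that the share of one of four products follows any prescribed continuous map from one period to the next, with arbitrarily small error at each step. Arbitrarily many lock-ins, or chaos, can be produced in this way. The construction needs widely separated lifetimes, and this is unavoidable: for $a<1/2$, path dependence requires a ratio of lifetimes of at least $(1+\sqrt{1-2a}/a)^2$.
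\end{abstract}

\end{frontmatter}

\section{Introduction}

A market in which people copy each other may remember its past. \citet{Arthur1989} showed how increasing returns let early accidents decide which technology prevails. \citet{Brock2001} showed that social interactions in discrete choice produce several equilibria once they are strong enough. \citet{Mercure2018} built a dynamical consumer theory on these ideas. In it, the logit weight of a product is multiplied by its market share raised to a power $a=\alpha/\sigma$, the strength of social influence relative to the diversity of preferences, and consumers choose again only when their current product wears out. He argues that no minimum strength is needed. Any interaction, combined with lags in replacement, should give hysteresis and path dependence, and he describes a butterfly effect in which nearby histories separate exponentially.

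Rigorous work on models with the same choice rule points the other way. \citet{Maldonado2018} prove that a homogeneous market converges to a unique interior equilibrium whenever $0<a<1$. \citet{Zhu2023} extend this to several types of consumer, who weigh the products differently but observe the same market shares. Bounds on the strength of interactions also give unique equilibria in broad classes of network models \citep{Allen2024,Volpe2026}. Models of lasting fashion typically add another force, such as a desire to be different \citep{Golman2019}, or profit-maximising sellers facing network effects \citep{Lucas2022}.

The two convergence theorems leave out two features of Mercure's theory. Products have different lifetimes,\footnote{In evolutionary game theory these are strategy-dependent revision rates; see \citet{Kara2021} for pairwise comparison dynamics.} and prices and taxes keep changing while the market adjusts. With both present, is there a strength of social influence below which two markets that face the same prices must end up alike?

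Here we show that the answer depends on whether all consumers have the same systematic tastes. If they do, as in Mercure's shares equation, the threshold is exactly $a=1/2$. If there are two types, it is zero. Moreover, almost anything can then happen. With four products and sufficiently separated lifetimes, a periodic price path can make the share of the most durable product obey any continuous law of motion, up to a small error per period. Both $a$ and the difference between the types may be as small as we please, and the market has a unique interior steady state at every fixed price vector.

Results showing that a class of models can produce arbitrary dynamics have a long history. They are known for competing species \citep{Smale1976}, optimal growth \citep{Boldrin1986} and replicator dynamics \citep{Andrade2021}. There, the target is built into the interactions, the technology or the payoffs. In our construction the dimension and the interaction are fixed in advance, and the interaction is arbitrarily weak. The target enters only through the required separation of lifetimes and through a price path that does not react to the market.

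Section~\ref{s:review} recalls the model. Section~\ref{s:forget} gives conditions under which markets forget, including a lower bound on the spread of lifetimes that path dependence needs. Section~\ref{s:any} gives the construction, and section~\ref{s:concl} draws the consequences. Three longer arguments are placed in appendices.

\section{Review of diffusion consumer theory}\label{s:review}

\subsection{The shares equation with several types of consumer}

There are $n$ products, with lifetimes $\tau_i$ and replacement rates $y_i=1/\tau_i$. There are finitely many types of consumer $g$, with weights $w_g>0$ summing to one. A fraction $S^g_i$ of type $g$ uses product $i$, and everyone observes the market shares $M_i=\sum_g w_gS^g_i$. Type $g$ assigns the systematic utility $U^g_i(t)+\alpha\log M_i$ to product $i$, where $U^g_i$ is piecewise continuous, and individual preferences have Gumbel noise of width $\sigma$. With $a=\alpha/\sigma>0$, the shares obey
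\begin{equation}\label{e:model}
\dot S^g_i=F^gQ^g_i-y_iS^g_i,\qquad F^g=\sum_k y_kS^g_k,\qquad
Q^g_i=\frac{u^g_iM_i^{a}}{\sum_k u^g_kM_k^{a}},\qquad u^g_i=y_ie^{U^g_i/\sigma}.
\end{equation}
Here $F^g$ is the flow of replacements and $Q^g$ is the way it is divided between products. With one type, eq.~\eqref{e:model} is the shares equation for weakly interacting consumers of \citet{Mercure2018}.\footnote{In the arXiv text, the ratio of mean lifetimes in the adoption term is printed inverted. We use the form that conserves total share, as that text requires. We do not study the pairwise Lotka--Volterra variant.} We add types in the same way as \citet{Zhu2023}.

A \emph{state} is a list $S=(S^g)$ of probability vectors with positive entries. Since $S^g_i(t)\ge e^{-y_it}S^g_i(0)$, solutions remain states for all $t\ge0$, and they depend smoothly on the initial state. We say that the market \emph{forgets} if the difference between any two solutions with the same utility path tends to zero. Otherwise it is \emph{path dependent}.

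\subsection{Limits of steady-state analysis}

For constant utilities, the steady states of eq.~\eqref{e:model} are the solutions of $S^g_i\propto e^{U^g_i/\sigma}M_i^a$. They do not depend on the lifetimes. For $a<1$ there is exactly one with positive shares \citep[Theorem~3.7]{Zhu2023}. For $a\ge1$, two identical products already give path dependence, since an initial lead never shrinks. The range of interest is thus $0<a<1$, where any memory must come from the dynamics.

In our examples, utilities are fixed tastes plus a common term $U_i(t)$, which can be read as a price or a tax. We put $u_i=y_ie^{U_i/\sigma}$. It is convenient to allow $u_i=0$ for a time, meaning that product $i$ is not on sale. A \emph{schedule} is a piecewise constant function $u(t)\in[0,\infty)^n\setminus\{0\}$ on a finite interval. When only one product is on sale, every other share simply decays at its own rate.

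Such withdrawals can be removed afterwards, by the following \emph{smoothing argument}. Normalise $u$ so that $\sum_iu_i=1$. Over a finite time, solutions starting in a compact set of states stay in a compact set of states that does not depend on $u$. On that set, the right-hand side of eq.~\eqref{e:model} is Lipschitz in $(S,u)$. By Gronwall's inequality, replacing a schedule by a function close to it in $L^1$ changes the final states uniformly little. The replacement can be taken positive, with a smooth periodic extension, so that the utilities are finite, smooth and periodic.

\section{A theory of forgetting for weakly interacting consumers}\label{s:forget}

\subsection{Information about the past is dissipated}

We write $R=\tau_{\max}/\tau_{\min}$ for the spread of lifetimes.

\begin{theorem}\label{t:forget}
Let $S$ and $\tilde S$ solve eq.~\eqref{e:model} with the same, arbitrary, utility paths.
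\begin{enumerate}
\item[(i)] If there is one type and $a\le1/2$, then for any lifetimes
\[
\|S(t)-\tilde S(t)\|_1\le\pi\,e^{-t/(2\tau_{\max})}.
\]
\item[(ii)] For any number of types, if $a<1/2$ and $\vartheta=1-a^2(\sqrt R-1)^2/(1-2a)$ is positive, then
\[
\sum_g w_g\|S^g(t)-\tilde S^g(t)\|_1\le\frac{\pi(1-a)}{\sqrt{1-2a}}\;e^{-\vartheta t/(2\tau_{\max})}.
\]
\end{enumerate}
In particular, path dependence with $a<1/2$ requires at least two types and
\begin{equation}\label{e:spread}
R\ge\left(1+\frac{\sqrt{1-2a}}{a}\right)^2 .
\end{equation}
\end{theorem}

The proof follows an infinitesimal displacement, as in contraction analysis \citep{Lohmiller1998}. We measure it by its Fisher information, which linear Markov dynamics are known never to increase.

\begin{proof}
For each type, join $\sqrt{S^g(0)}$ to $\sqrt{\tilde S^g(0)}$ by the shorter great-circle arc, traversed at constant speed as a parameter $\xi$ runs over $[0,1]$. This gives a family of solutions. Put $v^g_i=\partial_\xi\log S^g_i$, $m_i=\partial_\xi\log M_i$ and
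\[
I_g=\sum_iS^g_i(v^g_i)^2,\qquad I=\sum_gw_gI_g,\qquad E=\sum_iM_im_i^2 .
\]
The arcs have length at most $\pi/2$, so $I_g(0)\le\pi^2$. The Cauchy--Schwarz inequality gives $E\le I$ and
\begin{equation}\label{e:length}
\sum_gw_g\|S^g(t)-\tilde S^g(t)\|_1\le\int_0^1\sqrt{I(t)}\,d\xi .
\end{equation}

Fix a type and drop its index. Let $\av{\cdot}$, $\Var$ and $\Cov$ refer to the distribution $Q$, and let $\bar v=\partial_\xi\log F=\sum_iy_iS_iv_i/F$. Differentiating eq.~\eqref{e:model} in $\xi$ gives
\begin{equation}\label{e:lin}
\frac{d}{dt}(S_iv_i)=FQ_i\big[\bar v+a(m_i-\av m)\big]-y_iS_iv_i .
\end{equation}
Since $I_g=\sum_i(S_iv_i)^2/S_i$, we obtain
\begin{align*}
\dot I_g&=2F\bar v\av v+2aF\Cov(v,m)-F\av{v^2}-\sum_iy_iS_iv_i^2\\
&=2aF\Cov(v,m)-F\Var v-F(\av v-\bar v)^2-\sum_iy_iS_i(v_i-\bar v)^2 .
\end{align*}
The last sum is at least $y_{\min}I_g$, because $\sum_iS_iv_i=0$. Hence
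\begin{equation}\label{e:Ig}
\dot I_g\le-y_{\min}I_g-F\Var v+2aF\Cov(v,m).
\end{equation}
With one type, $m=v$. For $a\le1/2$ this gives $\dot I\le-y_{\min}I$, and (i) follows from eq.~\eqref{e:length}.

With several types, put $Z=\sum_gw_gF^g\Var_g m$. Since $2a\Cov(v,m)\le\Var v+a^2\Var m$, eq.~\eqref{e:Ig} gives
\begin{equation}\label{e:I}
\dot I\le-y_{\min}I+a^2Z .
\end{equation}
Summing eq.~\eqref{e:lin} over types with weights $w_g$, we find in the same way that
\begin{align}
\dot E&=\sum_gw_gF^g\big[2\bar v^g\av m_g-\av m_g^2-(1-2a)\Var_g m\big]-\sum_iy_iM_im_i^2\nonumber\\
&\le\sum_gw_gF^g(\bar v^g)^2-(1-2a)Z-y_{\min}E .\label{e:E}
\end{align}
For each type, $F\bar v=\sum_i(y_i-F)S_iv_i$. Averaging $(y_{\max}-y_i)(y_i-y_{\min})\ge0$ over $S$ shows that $\sum_iS_i(y_i-F)^2\le(y_{\max}-F)(F-y_{\min})$. Therefore
\[
F\bar v^2\le\frac{(y_{\max}-F)(F-y_{\min})}{F}\,I_g\le y_{\min}(\sqrt R-1)^2I_g .
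\]
Now let $V=(1-2a)I+a^2E$. The terms in $Z$ cancel between eqs.~\eqref{e:I} and~\eqref{e:E}, leaving
\[
\dot V\le-y_{\min}\big[\vartheta(1-2a)I+a^2E\big]\le-\vartheta y_{\min}V .
\]
Since $(1-2a)I\le V\le(1-a)^2I$, part (ii) follows from eq.~\eqref{e:length}.
\end{proof}

\subsection{The threshold of one half cannot be raised}

Part (i) covers only half of the range in which the steady state is unique. The other half admits hysteresis.

\begin{theorem}\label{t:half}
For every $1/2<a<1$, there is a market with one type, three products and smooth periodic utilities that has two distinct periodic solutions.
\end{theorem}

The example is given in Appendix~A. A small share $c$ of one product is first allowed to grow, which leaves a trace of size $c^{1-a}$. The trace is passed to a short-lived product, which is then driven almost to extinction. This leaves a remainder of order $c^{(1-a)/a}$, which is handed back to the first product. Small shares are amplified by this cycle when $(1-a)/a<1$.

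\section{Path dependence from arbitrarily weak social influence}\label{s:any}

\subsection{The share of a durable good can follow any law}

We now take two types, $g=1,2$, and four products. Product~0 is perishable, products~1 and~2 are semi-durable, and product~3 is durable. The types face the same prices and differ only in that type $g$ has a slight liking for product $g$:
\begin{equation}\label{e:taste}
U^g_i(t)=U_i(t)+\sigma\gamma\,\mathbf 1_{\{i=g\}} .
\end{equation}

\begin{theorem}\label{t:any}
Let $0<a<1$, $\gamma>0$ and the weights $w_1,w_2$ be given. For every continuous $f:[0,1]\to[0,1]$ and every $\eps>0$, there is a number $K$ with the following property. For any lifetimes satisfying
\[
\tau_1=\tau_2\ge K\tau_0,\qquad \tau_3\ge K\tau_1,
\]
there is a smooth path $U(t)$, of some period $T$, such that every solution of eqs.~\eqref{e:model} and~\eqref{e:taste} satisfies
\begin{equation}\label{e:law}
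\big|M_3\big((k+1)T\big)-f\big(M_3(kT)\big)\big|\le\eps\qquad\text{for all integers }k\ge2 .
\end{equation}
Moreover, the period map $\Pi$ sends every state into the interior of a compact convex set of states $\mathcal K$. There is a function $\zeta$ from $\mathcal K$ onto $[0,1]$, obtained by truncating an affine function at $0$ and $1$, such that
\begin{equation}\label{e:semi}
|\zeta(\Pi S)-f(\zeta(S))|\le\eps,\qquad |M_3(\Pi S)-\zeta(\Pi S)|\le\eps\qquad\text{for all }S\in\mathcal K .
\end{equation}
\end{theorem}

The mechanism is as follows. A perishable that loses customers also loses visibility, and so loses customers faster. In the limit of separated lifetimes it disappears in finite time, however small $a$ is. A sales campaign of fixed length therefore acts as a threshold test. We arrange that some users of the perishable remain only if the mix of types lies in a narrow window of our choosing, and we sell them the durable. The semi-durables then wear out, and the test can be repeated many times before the durable does. This repetition makes up for the weakness of social influence.

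The proof occupies the next three subsections.

\subsection{The effect of one campaign}

We choose the unit of time so that $(y_0,y_1,y_2,y_3)=(\Lambda,\mu,\mu,1)$. `Sufficiently separated lifetimes' means that $\mu$ and $\Lambda/\mu$ are both sufficiently large. We follow the consumers who do not own the durable, through
\[
p_g=1-S^g_3,\qquad P=w_1p_1+w_2p_2,\qquad x=x(p)=w_1p_1/P .
\]
Thus $x$ is the proportion of type~1 among them.

We need two definitions. In both, $C$ is an arbitrary compact subset of $(0,1]^2$, $\eps>0$ is arbitrary, and a single schedule must work for all states with $p\in C$. We write $p'$ for the value of $p$ at the end of the schedule.
\begin{itemize}
\item A continuous map $\Gamma$ of $(0,1]^2$ into itself is \emph{attainable} if, for all sufficiently separated lifetimes, some schedule gives $|p'-\Gamma(p)|\le\eps$.
\item A continuous function $\kappa:[0,1]\to[0,\infty)^2$ is an \emph{admissible loss} if, for every sufficiently small $\eta>0$, and then for all sufficiently separated lifetimes, some schedule gives
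\begin{equation}\label{e:adm}
\big|p_g'-p_g\big(1-\eta\,\kappa_g(x)\big)\big|\le\eps\eta,\qquad g=1,2 .
\end{equation}
\end{itemize}
Compositions of attainable maps are attainable, by uniform continuity on a compact neighbourhood of $\Gamma(C)$. The next lemma is a form of the usual enlargement of a control system by convex combinations and limits \citep{Jurdjevic1997}.

\begin{lemma}\label{l:cone}
The admissible losses form a convex cone that is closed under uniform limits. If $\kappa$ is admissible and Lipschitz, the flow of $\dot p_g=-p_g\kappa_g(x(p))$ over any finite time is attainable.
\end{lemma}

\begin{proof}
Positive multiples are obtained by rescaling $\eta$, and closure under uniform limits is immediate from eq.~\eqref{e:adm}. For a sum, run the two schedules in turn. The first moves $p$ by $O(\eta)$, so by uniform continuity it changes the loss prescribed for the second by $o(\eta)$.

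For the flow over a time $t$, choose a square $[\rho,1]^2$ containing a neighbourhood in $(0,1]^2$ of all trajectories from $C$ up to that time. Repeat $N$ times the schedule for this square with $\eta=t/N$. This is Euler's method for a vector field that is Lipschitz on the square, with an extra error of at most $\eps\eta$ per step and coordinate. The total error is $O(\eps+1/N)$.
\end{proof}

The losses that we use come from the \emph{campaign equation}
\begin{equation}\label{e:camp}
\dot k_g=-b_g(t)\,k_g\,\varphi^{-a},\qquad\varphi=xk_1+(1-x)k_2,\qquad k_1(0)=k_2(0)=1 .
\end{equation}
Here $x\in[0,1]$ is a parameter, and $k_g$ is the fraction of the perishable's type-$g$ users who still use it. The rates $b_g$ are positive and piecewise constant on an interval $[0,t_b]$, and they satisfy
\begin{equation}\label{e:b}
e^{-\gamma}\le b_1/b_2\le e^{\gamma}.
\end{equation}
Both $k_g$ decrease, and integrating $d\log k_g/dt$ gives
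\begin{equation}\label{e:compare}
\min_gk_g\ge\big(\max_gk_g\big)^{e^\gamma}.
\end{equation}
If one of them reaches zero, so does the other, and we then keep both at zero.

\begin{lemma}\label{l:camp}
For any such $b$, the function $\kappa(x)=k(t_b;x)$ is an admissible loss.
\end{lemma}

We derive this from the shares equation in Appendix~B.

\subsection{Campaigns that detect the mix of consumers}

\begin{lemma}\label{l:shear}
For every Lipschitz function $h:[0,1]\to(0,1]$, the map $p\mapsto h(x(p))\,p$ is attainable.
\end{lemma}

\begin{proof}
We first show that, for every real $x_0$ and every $r>0$, the loss whose two components both equal
\begin{equation}\label{e:bump}
\big(r^2-(x-x_0)^2\big)_+^{1/a}
\end{equation}
is admissible. In eq.~\eqref{e:camp}, take $b_1=(1+d(t))/a$ and $b_2=1/a$. Condition~\eqref{e:b} holds when $|d|$ is small. In the variables $z=\varphi^a$ and $\ell=\log(k_1/k_2)$, as long as $z>0$,
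\begin{equation}\label{e:zl}
\dot z=-1-d\,\frac{xe^\ell}{xe^\ell+1-x},\qquad\dot\ell=-\frac{d}{az},\qquad z(0)=1,\quad\ell(0)=0 .
\end{equation}

Let $\omega(t)$ equal $1$ on $[0,\frac14)$ and $-1$ on $[\frac14,\frac12]$. On $[0,\frac12]$ take $d=\delta\omega+\delta^2\beta$, where $\delta$ is small and the constant $\beta$ is chosen below. Uniformly in $x\in[0,1]$, we have $z=1-t+O(\delta)$, and hence
\[
\ell=-\frac\delta aB(t)+O(\delta^2),\qquad B(t)=\int_0^t\frac{\omega(s)}{1-s}\,ds .
\]
The fraction in the equation for $z$ is $x+x(1-x)\ell+O(\ell^2)$. Since $\omega$ has integral zero,
\begin{equation}\label{e:zhalf}
z(\tfrac12)=\tfrac12+\delta^2\Big[Ax(1-x)-\frac{\beta x}{2}\Big]+O(\delta^3),\qquad A=\frac1a\int_0^{1/2}\omega B\,dt .
\end{equation}
The primitive $\Omega(t)=\int_0^t\omega$ vanishes at both ends of $[0,\frac12]$. Two integrations by parts give
\[
aA=-\int_0^{1/2}\frac{\Omega\,\dot\Omega}{1-t}\,dt=\int_0^{1/2}\frac{\Omega^2}{2(1-t)^2}\,dt>0 .
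\]
With $\beta=2A(1-2x_0)$, the bracket in eq.~\eqref{e:zhalf} equals $A\big(x_0^2-(x-x_0)^2\big)$.

We now continue with $d=0$ for a further time $\frac12+A\delta^2(x_0^2-r^2)$. During this time $\ell$ keeps its value $O(\delta)$, while $z$ falls at unit speed until it reaches zero. At the end,
\[
z=A\delta^2\big(r^2-(x-x_0)^2+O(\delta)\big)_+,\qquad k_g=z^{1/a}\big(1+O(\delta)\big).
\]
Thus both components of $(A\delta^2)^{-1/a}k$ converge uniformly to the function~\eqref{e:bump} as $\delta\to0$. By Lemmas~\ref{l:cone} and~\ref{l:camp}, this loss is admissible.

Let $\psi=-\log h$, extended to a non-negative continuous function of compact support on the real line. Its convolution with the normalised kernel $(r^2-x^2)_+^{1/a}$ converges uniformly to $\psi$ as $r\to0$. Each convolution is a uniform limit of Riemann sums, which are non-negative combinations of the functions~\eqref{e:bump}. Hence $(\psi,\psi)$ is admissible. Its flow multiplies $p_1$ and $p_2$ by the same factor, and so leaves $x$ unchanged. Its time-one map is therefore $p\mapsto e^{-\psi(x)}p$, which is attainable by Lemma~\ref{l:cone}.
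\end{proof}

\subsection{Carrying information from one period to the next}

Lemma~\ref{l:shear} converts a small difference between the types into a market share of any size. To finish the proof of Theorem~\ref{t:any}, we convert that share back into a small difference.

It suffices to prove the statements about $\mathcal K$ and $\zeta$. Indeed, if eq.~\eqref{e:semi} holds with tolerance $\eps'$, the left-hand side of eq.~\eqref{e:law} is at most $2\eps'$ plus the modulus of continuity of $f$ at $\eps'$. By uniform approximation, we may also assume that $f$ is Lipschitz, with values in $(0,1)$.

Take $b=(e^\gamma,1)$ in eq.~\eqref{e:camp}, for a time so short that $k$ stays positive for all $x$. The resulting loss is smooth, and $\kappa_1<\kappa_2$. Let $G$ be its flow over a short time. This map is attainable and homogeneous of degree one. The vector $\lambda=G(1,1)$ has $\lambda_1>\lambda_2$, and we choose the time so short that
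\begin{equation}\label{e:lambda}
1-w_1\lambda_1-w_2\lambda_2<\eps/2 .
\end{equation}
Let $\chi(s)$ be the number $1-s/(\lambda_1-\lambda_2)$ truncated to $[0,1]$, and define $\zeta=\chi(p_1-p_2)$. This Lipschitz function is now fixed. One period consists of four operations.
\begin{enumerate}
\item \emph{Let the durable wear out.} Sell only product~0 for a time $\log(1/\theta)$, with $\theta$ small. Whatever $\mu$ and $\Lambda$ are, this replaces $p_g$ exactly by $\hat p_g=1-\theta+\theta p_g$. The result lies in the compact set $[1-\theta,1]^2$, and
\[
\frac{\hat p_1/\hat p_2-1}{\theta}=p_1-p_2+O(\theta).
\]
\item \emph{Evaluate $f$.} Multiply $\hat p$ by
\[
h=1-f\left(\chi\left(\frac{\hat p_1/\hat p_2-1}{\theta}\right)\right).
\]
This is a positive function of $x(\hat p)$. It is Lipschitz, being locally Lipschitz on $(0,1)$ and constant near $0$ and near $1$. Lemma~\ref{l:shear} therefore applies.
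\item \emph{Record the result.} Apply $G$.
\item \emph{Keep every product in the market.} Set all $u_i$ equal for a short time $t_0$.
\end{enumerate}

As $\theta\to0$, the composition of the first three maps converges, uniformly over all states, to
\[
p\mapsto\big(1-f(\zeta(p))\big)\,\lambda .
\]
At this image point, $\zeta$ equals $f(\zeta(p))$ exactly. By eq.~\eqref{e:lambda}, $M_3=1-P$ differs from that value by less than $\eps/2$. We choose $\theta$ small, and then $K$ large enough to attain operations 2 and 3 accurately. Both inequalities in eq.~\eqref{e:semi} then hold after operation~3 with tolerance $3\eps/4$, for every initial state. Now fix the lifetimes. Operation~4 changes each share by at most $\Lambda t_0$, so for small $t_0$ both inequalities still hold with tolerance $7\eps/8$.

During operation~4 we have $F^g\ge1$ and $Q^g_i\ge c_*M_i^a$, where $c_*=e^{-\gamma}/4$. Hence
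\[
\dot S^g_i\ge c_*M_i^a-\Lambda S^g_i,\qquad\frac{d}{dt}M_i^{1-a}\ge(1-a)\big(c_*-\Lambda M_i^{1-a}\big).
\]
The second inequality bounds every $M_i$ away from zero during the second half of the operation, independently of the initial state. The first then shows that all final shares $S^g_i$ exceed some fixed $\rho>0$. Let $\mathcal K$ be the set of states whose shares are all at least $\rho$, where we decrease $\rho$ if necessary so that $\zeta(\mathcal K)=[0,1]$.

Finally, apply the smoothing argument of section~\ref{s:review} on $\mathcal K$, leaving operation~4 unchanged. Every state is still sent into the interior of $\mathcal K$, and eq.~\eqref{e:semi} holds. This proves Theorem~\ref{t:any}. \qed

\subsection{Lock-ins and the butterfly effect}

Although Theorem~\ref{t:any} allows an error in every period, suitable choices of $f$ give conclusions that hold for all time.

\begin{corollary}\label{c:chaos}
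Let $0<a<1$, $\gamma>0$, $N\ge2$ and $0<\eps<1/(2N+2)$, and put $z_j=j/(N+1)$ for $j=1,\dots,N$. For sufficiently separated lifetimes, each of the following is produced in the market of Theorem~\ref{t:any} by some smooth periodic path $U(t)$, with period $T$.
\begin{enumerate}
\item[(i)] For each $j$ there is an open set of initial states, containing that of a $T$-periodic solution, from which $|M_3(kT)-z_j|\le\eps$ for all $k\ge1$.
\item[(ii)] For every sequence $j_1,j_2,\dots$ in $\{1,\dots,N\}$, some solution satisfies $|M_3(kT)-z_{j_k}|\le\eps$ for all $k\ge1$. On $\mathcal K$, the period map has topological entropy at least $\log N$, and it has an ergodic invariant measure with a positive Lyapunov exponent.
\end{enumerate}
\end{corollary}

The proof is in Appendix~C. In case (i), markets with identical consumers and identical prices end every period with very different shares of the durable. In case (ii), a single price path is compatible with every sequence of booms and slumps.

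\section{Conclusions}\label{s:concl}

We asked how much social influence is needed for a market with a fixed list of products to remember its initial state. The results have three implications for diffusion consumer theory.

First, in the shares equation of \citet{Mercure2018}, weak influence is not enough. For $a\le1/2$, no choice of lifetimes or prices makes it path dependent, and the effect of a temporary tax decays on the timescale of the longest-lived product. This guarantee ends at exactly $1/2$, although the steady state remains unique for all $a<1$.

Second, arbitrarily weak influence can produce hysteresis and a butterfly effect once tastes differ. When $\gamma=0$, the market shares $M$ of section~\ref{s:any} obey the one-type equation. For $a\le1/2$ they therefore forget under every price path and every choice of lifetimes. For each $\gamma>0$, suitable prices and lifetimes make the durable's share follow any law. Merging similar consumers into one type can thus remove all of a market's memory, and uniqueness of the steady state gives no warning of this.

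Third, the weaker the influence, the wider the spread of lifetimes must be. By eq.~\eqref{e:spread}, path dependence at $a=0.1$ requires one product to last about a hundred times as long as another, or more.

Our examples show what the model permits, and they are not calibrated to any market. They use large and carefully timed changes in utility, and we have not estimated the separation $K$. We do not claim that the order $a^{-2}$ in eq.~\eqref{e:spread} is attained, nor that the chaotic solutions of Corollary~\ref{c:chaos} fill a set of positive volume.

\section*{Appendix A: Demonstrating hysteresis above one half}

We prove Theorem~\ref{t:half}. Take products $0,1,2$ with replacement rates $(\Lambda,1,\eta)$, and write $S_0=\eta q$, $S_1=\eta c$ and $S_2=1-\eta(q+c)$. Equation~\eqref{e:model} becomes
\[
\dot q=(\Lambda q+c+S_2)Q_0-\Lambda q,\qquad\dot c=(\Lambda q+c+S_2)Q_1-c .
\]
We use a schedule of four stages, with positive parameters $L$ and $D$. We compute its effect in the limit where $\eta$, $1/\Lambda$ and the initial value of $q$ tend to zero. All limits are uniform for initial values of $c$ in a compact subset of $(0,1)$. Since $q+c$ grows at rate at most one, $S_2\to1$ throughout.

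\emph{Stage 1.} Take $u=(0,\eta^{-a},1)$ for one unit of time. Then $Q_1=c^a/(c^a+S_2^a)$, and the term $\Lambda q$ has integral at most $q(0)$. The limiting equation is $\dot c=(c^a-c)/(1+c^a)$. Its time-one map on $(0,1)$ is
\[
\Phi(c)=\Theta^{-1}\big(\Theta(c)+1\big),\qquad\Theta(c)=\int_0^c\frac{1+s^a}{s^a-s}\,ds .
\]
It is increasing, with values in $(c_0,1)$, where $c_0=\Theta^{-1}(1)>0$. We have $\Theta'(s)\ge s^{-a}$, and the derivative of $\Theta^{-1}$ has a positive minimum on $[1,1+\Theta(\frac12)]$. Hence there is $C_0>0$ such that
\begin{equation}\label{e:Phi}
\Phi(c)-\Phi(\tilde c)\ge C_0\big(c^{1-a}-\tilde c^{\,1-a}\big)\qquad\text{for }0<\tilde c<c\le\tfrac12 .
\end{equation}

\emph{Stage 2.} Sell only product~0 for a time $L$. Then $\dot c=-c$ and $\dot q=c+S_2$. In terms of the value $c$ at the start of stage~1, the limiting values of the two coordinates $(q,c)$ are $\big(H(c),\,e^{-L}\Phi(c)\big)$, where
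\[
H(c)=L+(1-e^{-L})\Phi(c).
\]

\emph{Stage 3.} Take $u=\big(\eta^{-a},0,1/(a\sqrt\Lambda)\big)$ for a time $D/\sqrt\Lambda$. The coordinate $c$ changes by $o(1)$. In the time $s=\sqrt\Lambda\,t$,
\[
\frac{dq}{ds}=-\frac{q\,S_2^a}{aq^a+S_2^a/\sqrt\Lambda}+O(\Lambda^{-1/2}).
\]
While $q$ is bounded away from zero, this is a regular perturbation of $d(q^a)/ds=-1$. Once $q$ is small it stays small, since it can increase by only $o(1)$. In the limit, $q$ is replaced by $(q^a-D)_+^{1/a}$.

\emph{Stage 4.} Sell only product~1 for a time $1/\sqrt\Lambda$. Then $q\to0$, while $q+c$ changes by $o(1)$.

Choose $D=H(e^{-L})^a$. The limiting period map sends $(0,c)$ to $(0,\Psi(c))$, where
\[
\Psi(c)=e^{-L}\Phi(c)+\big(H(c)^a-H(e^{-L})^a\big)_+^{1/a}
\]
is increasing. On $J_1=[c_0e^{-L},e^{-L}]$ the second term vanishes, so $\Psi$ maps $J_1$ into its interior.

Next consider $J_2=[e^{-L/2},\frac12]$. Since $L\le H\le L+1$, we have $\Psi(\frac12)\le e^{-L}+(aL^{a-1})^{1/a}$, which is less than $\frac12$ for large $L$. By eq.~\eqref{e:Phi} and the mean value theorem, there is $C_1>0$ such that, for all large $L$,
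\[
\Psi(e^{-L/2})\ge C_1L^{-(1-a)/a}\exp\Big(-\frac{1-a}{a}\cdot\frac L2\Big).
\]
As $a>1/2$, this exceeds $e^{-L/2}$ for large $L$. We fix such an $L$. Then $\Psi$ also maps $J_2$ into its interior.

Choose $q_0>0$ small, and then $\eta$ and $1/\Lambda$ small. For $j=1,2$, the true period map sends all states with $c\in J_j$ and $0<q\le q_0$ to states with $c$ in the interior of $J_j$ and $q<q_0$. The final $q$ also exceeds some fixed $\rho>0$, because $q\ge L/2$ after stage~2 and $q$ decays at rate at most $\Lambda$. Each of the two disjoint rectangles $[\rho,q_0]\times J_j$ is therefore mapped into its own interior. This survives the smoothing argument of section~\ref{s:review}. By Brouwer's theorem, each rectangle contains the initial state of a periodic solution. \qed

\section*{Appendix B: Deriving the campaign equation}

We prove Lemma~\ref{l:camp}. Fix a compact set $C\subset(0,1]^2$ and a small $\eta>0$. Here $p_g$, $P$ and $x$ denote the values at the start of the schedule. The symbol $o(1)$ refers to $\mu\to\infty$ and $\Lambda/\mu\to\infty$ with $\eta$ fixed, uniformly over states with $p\in C$. Put $\nu=\sqrt{\Lambda\mu}$, so that $\mu/\nu=\nu/\Lambda=o(1)$. The schedule has four steps, of total duration $o(1)$. The durable is on sale only in the last step, so until then $S^g_3=1-p_g+o(1)$.

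\emph{Step 1.} Sell only product~0 for a time $\mu^{-1/2}$. This gives $S^g=(p_g,0,0,1-p_g)+o(1)$.

\emph{Step 2.} Sell only product~1 for a time $\Lambda^{-1}\log\frac{2}{1+\eta}$, and then only product~2 for a time $\Lambda^{-1}\log\frac{1+\eta}{2\eta}$. This gives
\[
S^g=\Big(\eta p_g,\ \tfrac{1-\eta}{2}p_g,\ \tfrac{1-\eta}{2}p_g,\ 1-p_g\Big)+o(1).
\]

\emph{Step 3.} By eq.~\eqref{e:b}, the equations $e^\gamma c_1+c_2=b_1$ and $c_1+e^\gamma c_2=b_2$ have a non-negative solution $(c_1,c_2)$ at each time. Measure time from the start of this step by $s=\nu t$. For $0\le s\le t_b$, take
\[
u_0=1,\qquad u_j=\frac\nu\Lambda(2\eta)^ac_j(s)\quad(j=1,2),\qquad u_3=0 .
\]
Then
\[
\frac{1-Q^g_0}{Q^g_0}=\frac\nu\Lambda\,r_g,\qquad r_g=\sum_{j=1}^2e^{\gamma\mathbf 1_{\{j=g\}}}c_j\left(\frac{2\eta M_j}{M_0}\right)^a .
\]
Equation~\eqref{e:model} gives $\dot S^g_0=-\Lambda S^g_0(1-Q^g_0)+(F^g-\Lambda S^g_0)Q^g_0$, where $0\le F^g-\Lambda S^g_0\le\mu$. The variables $\hat k_g=S^g_0/(\eta p_g)$ therefore start at $1+o(1)$ and satisfy
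\begin{equation}\label{e:khat}
\frac{d\hat k_g}{ds}=-\frac{r_g\,\hat k_g}{1+(\nu/\Lambda)r_g}+o(1).
\end{equation}
In particular, they can increase by at most $o(1)$ over any part of the step.

During this step, $M_1$ and $M_2$ can each decrease by at most $o(1)$, and their sum is at most $P+o(1)$. Hence $|2M_j/P-1|\le\eta+o(1)$ for $j=1,2$. We also have $M_0=\eta P\hat\varphi$, where $\hat\varphi=x\hat k_1+(1-x)\hat k_2$. It follows that
\begin{equation}\label{e:r}
r_g=b_g\,\hat\varphi^{-a}\big(1+O(\eta)+o(1)\big).
\end{equation}

We now compare $\hat k$ with the solution $k$ of eq.~\eqref{e:camp}. Fix $\delta\in(0,1)$. Let $s_*$ be the first time at which $\max_gk_g=\delta$, or $t_b$ if there is none. On $[0,s_*]$, eq.~\eqref{e:compare} gives $\min_gk_g\ge\delta^{e^\gamma}$. Near this part of the trajectory, eqs.~\eqref{e:khat} and~\eqref{e:r} form a regular perturbation of eq.~\eqref{e:camp}. For small $\eta$, Gronwall's inequality gives $|\hat k_g-k_g|\le C_\delta\eta+o(1)$ on $[0,s_*]$, with $C_\delta$ independent of $\eta$ and $x$. After $s_*$, both $k_g$ and $\hat k_g$ lie between $0$ and $\delta+C_\delta\eta+o(1)$. Thus
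\begin{equation}\label{e:close}
|\hat k_g(t_b)-\kappa_g(x)|\le\delta+C_\delta\eta+o(1).
\end{equation}
The same comparison, applied to two solutions of eq.~\eqref{e:camp} with nearby values of $x$, shows that $\kappa$ is continuous.

\emph{Step 4.} Sell only product~3 for a time $1/\nu$. The share of product~0 is multiplied by $e^{-\Lambda/\nu}=o(1)$, and those of products~1 and~2 by $e^{-\mu/\nu}=1-o(1)$. Hence
\[
p_g'=p_g-\eta p_g\hat k_g(t_b)+o(1).
\]
Given $\eps$, choose $\delta<\eps/3$, then any sufficiently small $\eta$ with $C_\delta\eta<\eps/3$, and finally sufficiently separated lifetimes. Equation~\eqref{e:close} then gives eq.~\eqref{e:adm}. \qed

\section*{Appendix C: From approximate laws to exact dynamics}

We prove Corollary~\ref{c:chaos}. The intervals $J_j=[z_j-\eps/2,\,z_j+\eps/2]$ are disjoint and lie in $(\eps/2,\,1-\eps/2)$. We apply Theorem~\ref{t:any} with tolerance $\eps/4$.

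For (i), choose $f$ equal to $z_j$ on each $J_j$. The set $\{S\in\mathcal K:\zeta(S)\in J_j\}$ is non-empty, compact and convex. By eq.~\eqref{e:semi}, $\Pi$ maps it into its interior, and every image has $|M_3-z_j|\le\eps/2$. Brouwer's theorem gives a fixed point, which lies in this interior.

For (ii), choose $f$ so that it sends the two endpoints of each $J_j$ to $0$ and $1$. We use the standard argument for a topological horseshoe \citep{Kennedy2001}. Call a path in $\mathcal K$ \emph{crossing} if $\zeta\le\eps/2$ at one end and $\zeta\ge1-\eps/2$ at the other. Such paths exist, since $\mathcal K$ is convex and $\zeta$ is onto. For each $j$, a crossing path has a subpath on which $\zeta$ stays in $J_j$ and runs from one endpoint of $J_j$ to the other. By eq.~\eqref{e:semi}, the image of this subpath under $\Pi$ is again crossing.

Given $j_0,j_1,\dots$, repeating this step yields nested compact subpaths of the first path. A common point $S$ satisfies $\zeta(\Pi^kS)\in J_{j_k}$ for every $k\ge0$. The second inequality in eq.~\eqref{e:semi} then gives the statement about $M_3$.

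The intervals $J_j$ are a positive distance apart and $\zeta$ is Lipschitz. There are therefore $N^k$ orbit segments of length $k$ that are separated by a distance independent of $k$, and the topological entropy is at least $\log N$. By the variational principle, the topological entropy of a continuous map of a compact metric space is the supremum of the entropies of its ergodic invariant measures \citep{Walters1982}. Some such measure on $\mathcal K$ thus has positive entropy. For a $C^1$ map of a compact manifold, the entropy of an ergodic invariant measure is at most the sum of its positive Lyapunov exponents \citep{Ruelle1978}. This applies here, because $\Pi$ is smooth near $\mathcal K$ and its restriction to $\mathcal K$ extends, by a cut-off, to a smooth map of a sphere. The measure therefore has a positive Lyapunov exponent. \qed

\end{document}
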